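# Unpaired training meets rate–distortion theory: when unrolled adversarial regularization is supervised learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Unrolled adversarial regularization (UAR) trains a reconstruction operator from images and measurements without pairing them. We ask what its loss learns from $N$ examples, and whether it matters that the measurements were taken from the training images. For images with $n$ pixels, the answer depends on the rate $R=(\log N)/n$. Suppose the two sets share their images and the Wasserstein penalty is large. Then UAR recovers the hidden pairing and returns the posterior mean, as long as $R$ is below the rate–distortion function of the prior evaluated at the Bayes error. Above this sharp threshold it discards the pairing and its test error is strictly larger, so more data hurts. On small training sets with no shared images, the same loss reduces to Tikhonov regularization. For product priors we determine the limiting loss and the threshold for every penalty. In denoising, the threshold moves monotonically from the mutual information to the rate–distortion value as the penalty grows.

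## 1 Introduction

In an imaging inverse problem, an image $\boldsymbol x\sim\pi_x$ is to be estimated from a measurement $\boldsymbol y=\mathcal A\boldsymbol x+\boldsymbol e$, where $\mathcal A$ is linear and $\boldsymbol e$ is noise. Write $\pi_y$ for the law of $\boldsymbol y$. Supervised training with squared error targets the posterior mean, but it needs pairs $(\boldsymbol x,\boldsymbol y)$. The UAR method of Mukherjee, Carioni, Öktem and Schönlieb [1] avoids pairs by minimizing
$$\mathbb E\|\boldsymbol y-\mathcal A\mathcal G(\boldsymbol y)\|^2+\lambda\,\mathbb W_1(\mathcal G_\#\pi_y,\pi_x)\tag{1}$$
over reconstruction operators $\mathcal G$. As $\lambda\to\infty$, the minimizers push $\pi_y$ onto $\pi_x$ [1, Theorem 4].

In practice, both laws are replaced by samples, and there are two ways to collect them. The measurements may come from the training images themselves (*shared data*) or from other images (*disjoint data*). The population loss (1) cannot distinguish these cases. The CT experiment in [1], where UAR is on par with a supervised U-net, appears to be of the first kind: its sinograms are simulated from the collection that supplies the ground truth, and no split between the two is reported.

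This raises the question studied here. *Is UAR on shared data unsupervised at all, and what would it learn from disjoint data?*

### 1.1 Related works

The analyses in [1, 3] concern population losses; see [2] for a survey. The cost in distortion of matching $\pi_x$ is the subject of the perception–distortion tradeoff [4].

Empirical Wasserstein losses are known to be biased [5]. The closest observation to ours is due to Stanczuk et al. [6], who relate the minimizers of mini-batch Wasserstein losses to geometric $k$-medians. Optimal transport under an information constraint is studied in [7], and entropic penalties are known to shrink linear generators [8]. In these works there is no hidden pairing to compete with the shrunken solution.

When the joint law is known, two shuffled databases can be matched at rates up to their mutual information [9]. Sharp results for Gaussian point clouds appear in [10]. In UAR the map is optimized together with the matching, and we show that this can lower the threshold. Durot and Mukherjee [11] compare shared and disjoint samples in univariate monotone regression, where the minimax rates separate for noise below roughly $N^{-1/2}$. The separation found here occurs at constant noise.

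### 1.2 Specific contributions

We first show, non-asymptotically, that on small training sets the UAR loss is a truncated supervised loss for shared data and a Tikhonov loss for disjoint data (Theorem 1). Our main result locates the sample size at which the supervised behavior ends (Theorem 2). It covers correlated priors and general forward operators, and it concerns fresh test data. For product priors we then treat every finite $\lambda$ (Theorems 3 and 4). To our knowledge, these are the first sharp sample-size thresholds for an unpaired reconstruction loss.

## 2 UAR on a finite training set

Images consist of $n$ pixels or patches in $\mathbb R^d$, with $d$ fixed. We write $|\cdot|$ for the Euclidean norm. On images and measurements we use $\|\cdot\|=|\cdot|/\sqrt n$, with the associated inner product and Wasserstein distances. This only rescales $\lambda$. Logarithms are natural, limits are taken as $n\to\infty$, and random variables converge in probability unless stated otherwise.

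### 2.1 Background on rate–distortion theory

A sequence of priors has the continuous *distortion–rate function* $D$ if the following hold for every $R>0$.

- **D1.** There are quantizers $q$ with at most $e^{nR}$ values and $\limsup\mathbb E\|\boldsymbol x-q(\boldsymbol x)\|^2\le D(R)$.
- **D2.** For each $\epsilon>0$, $\mathbb P\{\operatorname{dist}(\boldsymbol x,C)^2<D(R)-\epsilon\}\to0$ uniformly over sets $C$ of at most $e^{nR}$ points.

Every stationary ergodic process of finite variance has these properties, by the source coding theorem [12] and its sample converse [13]. For i.i.d. pixels distributed as $X$,
$$D(R)=\min\{\mathbb E|U-X|^2: I(U;X)\le R\},$$
and this function decreases strictly towards $0$ for as long as it is positive.

### 2.2 The empirical loss

The training set consists of $N$ independent examples $(\boldsymbol x_i,\boldsymbol y_i)$. For shared data each is a copy of $(\boldsymbol x,\boldsymbol y)$. For disjoint data each has law $\pi_x\otimes\pi_y$. As in [1, Section 3], the regularizer ranges over all 1-Lipschitz functions. By duality, the training loss is
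$$\hat J(\mathcal G)=\frac1N\sum_j\|\boldsymbol y_j-\mathcal A\mathcal G(\boldsymbol y_j)\|^2+\lambda\hat W(\mathcal G),\qquad \hat W(\mathcal G)=\min_\tau\frac1N\sum_j\|\mathcal G(\boldsymbol y_j)-\boldsymbol x_{\tau(j)}\|,$$
where $\tau$ runs over permutations. Shuffling either list leaves $\hat J$ unchanged.

Let $\hat{\mathcal G}$ minimize $\hat J$ over a finite class $\mathscr G$, such as networks with weights of finite precision. Let $\hat\tau$ be an optimal permutation for $\hat{\mathcal G}$. We denote by $\hat p$ the fraction of measurements that $\hat\tau$ matches with their own image, so $\hat p=0$ for disjoint data. The pair $(\boldsymbol x,\boldsymbol y)$ is always independent of the training set. Finally, put $\bar{\boldsymbol x}=\mathbb E\boldsymbol x$ and $\boldsymbol m(\boldsymbol y)=\mathbb E[\boldsymbol x\mid\boldsymbol y]$.

## 3 Theoretical results

All proofs are given in Appendix A.

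### 3.1 The loss on small training sets

Fix $v>0$ and put $\rho(\boldsymbol u)=(\|\boldsymbol u-\bar{\boldsymbol x}\|^2+v)^{1/2}$. The minimizer of $\|\boldsymbol y-\mathcal A\boldsymbol u\|^2+\lambda\rho(\boldsymbol u)$ is the Tikhonov reconstruction
$$\mathcal T(\boldsymbol y)=\bar{\boldsymbol x}+(\mathcal A^\top\mathcal A+\kappa)^{-1}\mathcal A^\top(\boldsymbol y-\mathcal A\bar{\boldsymbol x}),\qquad \kappa=\frac{\lambda}{2\rho(\mathcal T(\boldsymbol y))}.$$

**Theorem 1.** *Let $t>0$ and $\chi=(\log\#\mathscr G+t)/N$. Each of the following holds with probability at least $1-e^{-t}$, simultaneously for all $\mathcal G\in\mathscr G$.*

*(i) Shared data. Suppose every open ball of radius $r$ has $\pi_x$-mass at most $e^{-h}$, where $h>2\log N$. Then*
$$\frac1N\sum_j\min\{\|\mathcal G(\boldsymbol y_j)-\boldsymbol x_j\|,r\}-\frac{3r\chi}{h-2\log N}\le\hat W(\mathcal G)\le\frac1N\sum_j\|\mathcal G(\boldsymbol y_j)-\boldsymbol x_j\|.$$

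*(ii) Disjoint data. Suppose $\mathbb E e^{\langle\boldsymbol u,\boldsymbol x-\bar{\boldsymbol x}\rangle}\le e^{K^2\|\boldsymbol u\|^2/(2n)}$ for all $\boldsymbol u$. Then*
$$\Big|\hat W(\mathcal G)-\frac1N\sum_j\rho(\mathcal G(\boldsymbol y_j))\Big|\le\varepsilon:=\frac1N\sum_i\big|\|\boldsymbol x_i-\bar{\boldsymbol x}\|-\sqrt v\big|+4K\sqrt{\frac{\log(2N)+\chi}{n}}.$$
*If moreover $\mathcal T\in\mathscr G$, then $\frac1N\sum_j\|\hat{\mathcal G}(\boldsymbol y_j)-\mathcal T(\boldsymbol y_j)\|^2\le4B^3\varepsilon/v$, where $B$ bounds $\rho$ at these $2N$ reconstructions.*

For i.i.d. sub-Gaussian pixels of variance $v$ and fixed $r<\sqrt v$, one can take $h$ of order $n$. Both error terms then vanish when $\log N\ll n$ and $\log\#\mathscr G\ll Nn$. In particular, the network may have far more parameters than there are examples.

### 3.2 A sharp threshold in the sample size

We now make the following assumptions.

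- **A1.** $N\to\infty$, $(\log N)/n\to R<\infty$, and $\log\#\mathscr G=o(N)$.
- **A2.** The priors satisfy D1 and D2, and $\|\boldsymbol x-\bar{\boldsymbol x}\|^2\to v$ in $L^1$. The quantities $\|\mathcal A\|_{\rm op}$, $\|\bar{\boldsymbol x}\|$ and $\mathbb E\|\boldsymbol y\|^2$ are bounded.
- **A3.** $\|\boldsymbol x-\boldsymbol m(\boldsymbol y)\|^2$ converges in $L^1$ to a constant $D_*$, the Bayes error. Also $\mathbb E\|\operatorname{Cov}(\boldsymbol x\mid\boldsymbol y)\|_{\rm op}=o(n)$.
- **A4.** There are $\mathcal G\in\mathscr G$ with $\mathbb E\|\mathcal G(\boldsymbol y)-\boldsymbol m(\boldsymbol y)\|^2\to0$. For each $R'\in(0,R)$ there are also $\mathcal G\in\mathscr G$ with $\mathbb W_2(\mathcal G_\#\pi_y,q_\#\pi_x)\to0$, where $q$ is as in D1 at rate $R'$.

Assumptions A2 and A3 hold for Gaussian denoising of any stationary ergodic process of finite variance, at all but countably many noise levels. They also hold for stationary Gaussian priors with bounded spectral density, bounded operators $\mathcal A$ and independent Gaussian noise of bounded power, whenever the Bayes error converges (Appendix A.5).

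Assumption A4 replaces the requirement in [1] that the class contain a transport map. If $\pi_y$ has no atoms, the maps it asks for exist.

**Theorem 2.** *Assume A1–A4 with $R>0$, and let $\lambda=\lambda_n\to\infty$.*

*(i) If the data are shared and $D(R)>D_*$, then*
$$\hat p\to1,\qquad\|\hat{\mathcal G}(\boldsymbol y)-\boldsymbol m(\boldsymbol y)\|\to0,\qquad\|\hat{\mathcal G}(\boldsymbol y)-\boldsymbol x\|^2\to D_*.$$

*(ii) If the data are disjoint, or if $D(R)<D_*$, then $\hat p\to0$, $\|\hat{\mathcal G}(\boldsymbol y)-\bar{\boldsymbol x}\|^2\to v-D(R)$, and*
$$\|\hat{\mathcal G}(\boldsymbol y)-\boldsymbol x\|^2\ge D_*+\Big(\sqrt{v-D(R)}-\sqrt{v-D_*}\Big)^2-o_{\mathbb P}(1).\tag{2}$$

The network has two ways to come close to the training images. It can reconstruct each image from its own measurement, at squared distance $D_*$. It can also use its $N$ outputs as a codebook for unrelated images, at squared distance $D(R)$. It takes the cheaper option, and no mixture of the two does better. In neither phase does it reproduce $\pi_x$, as long as $D_*$ and $D(R)$ are positive. Section 4 shows that (2) can be an equality.

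### 3.3 Effect of $\lambda$ on the threshold

For finite $\lambda$ we consider the *product model*. The patches of $(\boldsymbol x,\boldsymbol y)$ are i.i.d. copies of $(X,Y)$, where $X\sim\mu$ has finite variance $v$ and $Y=aX+\sigma Z$. Here $Z$ is an independent standard Gaussian, $\sigma>0$, and $a$ is any matrix for which $aX$ is not constant. Put
$$m(Y)=\mathbb E[X\mid Y],\qquad D_*=\mathbb E|X-m(Y)|^2\in(0,v),\qquad I_*=I(X;Y),$$
and define $R_*$ by $D(R_*)=D_*$. We replace A4 by a condition that needs no large codebooks.

- **A4′.** For every $g$ with $\mathbb E|g(Y)|^2<\infty$, applied patchwise, $\min_{\mathcal G\in\mathscr G}\mathbb E\|\mathcal G(\boldsymbol y)-g(\boldsymbol y)\|^2\to0$.

The class may also contain arbitrary nonlocal maps.

For the law $\theta$ of a triple $(X',Y,U)$, let
$$L(\theta)=\mathbb E|Y-aU|^2+\lambda\big(\mathbb E|U-X'|^2\big)^{1/2}.$$
Keeping $X'\sim\mu$ and the law of $Y$ fixed, define the supervised and the rate-limited values
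$$S(\lambda)=\min\{L(\theta):(X',Y)\sim(X,Y),\ U\perp X'\mid Y\},\tag{3}$$
$$Q(\lambda,R)=\min\{L(\theta):I(U;X')\le R\}.\tag{4}$$

In (3) we have $\mathbb E|U-X'|^2=D_*+\mathbb E|U-m(Y)|^2$, so the objective is coercive and strictly convex in $U$. Its unique minimizer is
$$U=g_\lambda(Y)=(a^\top a+\kappa)^{-1}\big(a^\top Y+\kappa\, m(Y)\big),\qquad\kappa=\tfrac\lambda2\big(\mathbb E|g_\lambda(Y)-X|^2\big)^{-1/2}.$$
In (4), sublevel sets of $L$ are tight, and both $L$ and the mutual information are weakly lower semicontinuous. Hence the minimum is attained, and $Q(\lambda,\cdot)$ is nonincreasing and lower semicontinuous.

**Theorem 3.** *In the product model, assume A1 and A4′ and fix $\lambda>0$. Then $\hat J(\hat{\mathcal G})$ converges to $\min\{S,Q\}$ for shared data and to $Q$ for disjoint data.*

*(i) If the data are shared and $S<Q$, then $\hat p\to1$ and $\|\hat{\mathcal G}(\boldsymbol y)-g_\lambda(\boldsymbol y)\|\to0$.*

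*(ii) If the data are disjoint, or if $Q<S$, then $\hat p\to0$. The distance from $\|\hat{\mathcal G}(\boldsymbol y)-\boldsymbol x\|^2$ to the set $\{D_*+\mathbb E_\theta|U-m(Y)|^2:\theta\text{ minimizes (4)}\}$ tends to zero.*

The next theorem describes the boundary between the two phases.

**Theorem 4.** *For every $\lambda>0$ there is $R_c(\lambda)\in(0,I_*]$ such that $S<Q$ for $R<R_c(\lambda)$ and $Q<S$ for $R>R_c(\lambda)$. Moreover:*

*(i) $R_c(\lambda)\to R_*$ as $\lambda\to\infty$.*

*(ii) If $a$ is the identity, then $R_c$ is nonincreasing and*
$$R_c(\lambda)\ge I_*-d\log\Big(1+\frac{\lambda}{4\sigma\sqrt d}\Big).$$
*In particular, $R_c(\lambda)\to I_*$ as $\lambda\to0$.*

*(iii) If $d=1$ and $a=1$, then for each $\lambda>0$, $R_c(\lambda)=I_*$ if and only if $\mu$ is Gaussian.*

Thus, in scalar denoising with any non-Gaussian prior, there is a range $R_c(\lambda)<R<I_*$ in which the true pairing is recoverable [9] but UAR prefers a false one.

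## 4 Explicit examples

We take $d=1$ and $a=1$, let $n\to\infty$, and then let $\lambda\to\infty$. For a triple in (4), write $m'=\mathbb E[X'\mid U]$.

**Gaussian pixels.** Let $\mu=N(0,v)$, so that $D(R)=ve^{-2R}$ and $R_c\equiv I_*$. If $\mathbb EU^2=t^2$, then
$$\mathbb E(Y-U)^2\ge\big(\sqrt{v+\sigma^2}-t\big)^2,\qquad\mathbb EUX'=\mathbb EUm'\le t\sqrt{v-D(R)}.$$
Both bounds are attained by $U=tY/\sqrt{v+\sigma^2}$ with a Gaussian coupling, and the first only by this $U$. As $\lambda\to\infty$, the optimal $t$ tends to $\sqrt{v-D(R)}$, so (2) is an equality.

With shared data, the test error equals $D_*$ for $R<I_*$ and increases strictly afterwards. With disjoint data it decreases to $D_*$ at $R=I_*$ and then rises along the same curve. The best amount of truly unpaired data is therefore $N=e^{nI_*+o(n)}$.

**Binary pixels.** Let $\mu$ be uniform on $\{\pm1\}$. Then $I(U;X')=\mathbb E\psi(m'^2)$, where $\psi(s)=\sum_{k\ge1}s^k/(2k(2k-1))$ is increasing and strictly convex. For $R<\log2$, Jensen's inequality gives $D(R)=1-t^2$ with $\psi(t^2)=R$, and the only optimal output law is uniform on $\{\pm t\}$. The fidelity term couples $U$ monotonically with $Y$.

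For shared data, the learned map therefore jumps at $R_*$ from $\tanh(y/\sigma^2)$ to the hard decision $t\operatorname{sign}y$. For $\sigma=1$ we have $R_*\approx0.31$ and $I_*\approx0.34$, and the test error jumps from about $0.45$ to about $0.54$.

## 5 Conclusions and limitations

Shuffling a paired data set does not make the UAR loss unsupervised until the sample size is exponential in the image size. Experiments meant to test unpaired learning should therefore draw the images and the measurements from different subjects.

Our results concern global minimizers and an exact 1-Lipschitz regularizer. Trained critics can be far from exact [6], so we do not claim to explain the numbers reported in [1]. Apart from Theorem 1(i), the results also rely on concentration properties that a given collection of CT slices need not have. The behavior exactly at the threshold remains open, as does the threshold at finite $\lambda$ for correlated priors.

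## A Proofs of the theoretical results

We use two elementary facts. First, if $\boldsymbol p=\|\boldsymbol p\|\boldsymbol\omega$ with $\|\boldsymbol\omega\|=1$, and $b\ge0$, then
$$\Big|\|\boldsymbol p-\boldsymbol z\|-\sqrt{\|\boldsymbol p\|^2+b^2}\Big|\le2|\langle\boldsymbol\omega,\boldsymbol z\rangle|+\big|\|\boldsymbol z\|-b\big|.\tag{5}$$
To see this, compare both terms on the left with $(\|\boldsymbol p\|^2+\|\boldsymbol z\|^2)^{1/2}$.

Second, for nonnegative random variables $V_n$ and a constant $c\ge 0$,
$$V_n\ge c-o_{\mathbb P}(1)\ \text{ and }\ \limsup\mathbb EV_n\le c\quad\Longrightarrow\quad V_n\to c\text{ in }L^1.\tag{6}$$
This holds because $(c-V_n)_+$ is bounded and tends to zero.

### A.1 Proof of Theorem 1

(i) The identity permutation gives the upper bound. Call $(i,j)$ a *collision* for $\mathcal G$ if $i\ne j$ and $\|\mathcal G(\boldsymbol y_j)-\boldsymbol x_i\|<r$. This event has probability at most $e^{-h}$, and collisions on disjoint sets of indices are independent.

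Let $l=\lceil N\chi/(h-2\log N)\rceil$. The probability that some $\mathcal G$ has $l$ collisions on disjoint indices is at most $\#\mathscr G\,N^{2l}e^{-hl}\le e^{-t}$. Within a permutation, each pair shares an index with at most two other pairs. So, outside this event, every permutation contains at most $3(l-1)$ collisions. Every other pair $(\tau(j),j)$ costs at least $\min\{\|\mathcal G(\boldsymbol y_j)-\boldsymbol x_j\|,r\}$. This proves the lower bound.

(ii) Fix $\mathcal G$ and $\tau$. Let $\boldsymbol\omega_j$ be the unit direction of $\mathcal G(\boldsymbol y_j)-\bar{\boldsymbol x}$, and let $\xi_j=\langle\boldsymbol\omega_j,\boldsymbol x_{\tau(j)}-\bar{\boldsymbol x}\rangle$. Given the measurements, the $\xi_j$ are independent and sub-Gaussian with variance proxy $K^2/n$. Hence $\mathbb Ee^{n\xi_j^2/(4K^2)}\le\sqrt2$. By Markov's inequality and a union bound, with probability at least $1-e^{-t}$,
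$$\frac1N\sum_j\xi_j^2\le\frac{4K^2}n\big(\log(2N)+\chi\big)\qquad\text{for all }\mathcal G,\tau.$$
The first claim follows from (5) and the Cauchy–Schwarz inequality.

Consequently, the average Tikhonov objective of $\hat{\mathcal G}$ exceeds that of $\mathcal T$ by at most $2\lambda\varepsilon$. On the convex set $\{\rho\le B\}$, the function $\rho$ is strongly convex with modulus $v/B^3$. This gives the second claim. ∎

### A.2 Proof of Theorem 2

Draw $J$ uniformly from $\{1,\dots,N\}$ and define the *matched triple*
$$(\boldsymbol x_*,\boldsymbol y_*,\boldsymbol u_*)=\big(\boldsymbol x_{\hat\tau(J)},\boldsymbol y_J,\hat{\mathcal G}(\boldsymbol y_J)\big).$$
Then $\boldsymbol x_*\sim\pi_x$ and $\boldsymbol y_*\sim\pi_y$. Let $\Delta=\{\hat\tau(J)=J\}$ for shared data and $\Delta=\emptyset$ for disjoint data, so that $\mathbb P(\Delta)=\mathbb E\hat p$. The following lemma removes the dependence of $\hat{\mathcal G}$ and $\hat\tau$ on the data.

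**Lemma 1.** *Let $\eta=(2\log(2\#\mathscr G)/N)^{1/2}$, and let $\boldsymbol y'_1,\dots,\boldsymbol y'_N$ be i.i.d. with law $\pi_y$ and independent of $\boldsymbol x$. For all measurable sets $E$ and $F$:*

*(a) $\mathbb P\{\Delta,\,(\boldsymbol x_*,\boldsymbol y_*,\boldsymbol u_*)\in E\}\le\max_{\mathcal G}\mathbb P\{(\boldsymbol x,\boldsymbol y,\mathcal G(\boldsymbol y))\in E\}+\eta$.*

*(b) $\mathbb P\{\Delta^c,\,(\boldsymbol x_*,\boldsymbol y_*,\boldsymbol u_*)\in E\}\le\max_{\mathcal G}\mathbb P\{\exists j:(\boldsymbol x,\boldsymbol y'_j,\mathcal G(\boldsymbol y'_j))\in E\}+\eta$.*

*(c) $|\mathbb P\{(\boldsymbol y_*,\boldsymbol u_*)\in F\}-\mathbb P\{(\boldsymbol y,\hat{\mathcal G}(\boldsymbol y))\in F\}|\le\eta$.*

*Proof.* Parts (a) and (c) follow from Hoeffding's maximal inequality over $\mathscr G$, applied to the empirical frequencies of the events.

For (b), form a bipartite graph by joining image $i$ to measurement $j$ whenever $(\boldsymbol x_i,\boldsymbol y_j,\mathcal G(\boldsymbol y_j))\in E$. For shared data, omit the edges with $i=j$. Let $M_{\mathcal G}$ be the size of a largest matching in this graph. The left side of (b) is at most $\mathbb E\max_{\mathcal G}M_{\mathcal G}/N$.

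The number $M_{\mathcal G}$ is at most the number of non-isolated images, so $\mathbb EM_{\mathcal G}/N$ is bounded by the probability on the right side. Replacing one example changes $M_{\mathcal G}$ by at most $2$. By McDiarmid's inequality, $M_{\mathcal G}$ is sub-Gaussian with variance proxy $N$, and the maximal inequality gives (b). ∎

Under A1 we have $\eta\to0$.

**Lower bound.** Apply (5) with $\boldsymbol p=\mathcal G(\boldsymbol y)-\boldsymbol m(\boldsymbol y)$ and $\boldsymbol z=\boldsymbol x-\boldsymbol m(\boldsymbol y)$. The direction $\boldsymbol\omega$ depends only on $\boldsymbol y$, so $\mathbb E\langle\boldsymbol\omega,\boldsymbol z\rangle^2\le\mathbb E\|\operatorname{Cov}(\boldsymbol x\mid\boldsymbol y)\|_{\rm op}/n$. By A3, uniformly over all measurable $\mathcal G$,
$$\|\mathcal G(\boldsymbol y)-\boldsymbol x\|=\big(\|\mathcal G(\boldsymbol y)-\boldsymbol m(\boldsymbol y)\|^2+D_*\big)^{1/2}+o_{\mathbb P}(1).\tag{7}$$
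By Lemma 1(a), the matched triple satisfies the same relation on $\Delta$.

For fixed $s\in\mathbb R$, the points $\mathcal G(\boldsymbol y'_j)+s(\mathcal G(\boldsymbol y'_j)-\bar{\boldsymbol x})$ form a set of size at most $N$ that is independent of $\boldsymbol x$. By D2, the continuity of $D$, and Lemma 1(b),
$$\|\boldsymbol x_*-\boldsymbol u_*-s(\boldsymbol u_*-\bar{\boldsymbol x})\|^2\ge D(R)-o_{\mathbb P}(1)\quad\text{on }\Delta^c.\tag{8}$$

Put $\ell=\|\boldsymbol x_*-\boldsymbol u_*\|$. Let $\ell_0^2=\min\{D_*,D(R)\}$ for shared data and $\ell_0^2=D(R)$ for disjoint data. Relations (7) and (8) give $\ell\ge\ell_0-o_{\mathbb P}(1)$.

**Upper bound.** The operators in A4 have bounded expected fidelity, and $\lambda\to\infty$. For each of them, therefore,
$$\mathbb E\ell=\mathbb E\hat W(\hat{\mathcal G})\le\mathbb E\hat W(\mathcal G)+o(1).$$
For shared data, the approximation of $\boldsymbol m$ and the identity permutation give $\limsup\mathbb E\ell\le\sqrt{D_*}$.

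Next take $R'<R$ and $\zeta=q_\#\pi_x$. The empirical measure $\hat\zeta$ of $N$ samples from $\zeta$ satisfies
$$\mathbb E\,\mathbb W_1(\hat\zeta,\zeta)\le\sum_{\boldsymbol c}\|\boldsymbol c\|\sqrt{\zeta\{\boldsymbol c\}/N}\le\big(e^{nR'}\,\mathbb E\|q(\boldsymbol x)\|^2/N\big)^{1/2}\to0.$$
Couple each $\mathcal G(\boldsymbol y_j)$ and each $\boldsymbol x_i$ with a sample from $\zeta$. For either kind of data, the triangle inequality gives
$$\mathbb E\hat W(\mathcal G)\le\mathbb W_1(\mathcal G_\#\pi_y,\zeta)+2\,\mathbb E\,\mathbb W_1(\hat\zeta,\zeta)+\mathbb E\|\boldsymbol x-q(\boldsymbol x)\|\le\sqrt{D(R')}+o(1).$$
Letting $R'\uparrow R$ and applying (6), we obtain $\ell\to\ell_0$.

**Case (i).** By (8) with $s=0$, $\mathbb P(\Delta^c)\to0$. Then (7) gives $\|\boldsymbol u_*-\boldsymbol m(\boldsymbol y_*)\|\to0$. Lemma 1(c) transfers this to test data, and (7) gives the test error.

**Case (ii).** Here $\mathbb P(\Delta)\to0$, by (7) in the case of shared data. Put $\alpha=\|\boldsymbol u_*-\bar{\boldsymbol x}\|^2$, which is bounded in probability, and $\beta=\langle\boldsymbol x_*-\boldsymbol u_*,\boldsymbol u_*-\bar{\boldsymbol x}\rangle$. Expanding (8) at $\pm s$ and using $\ell^2\to D(R)$ gives $2|\beta|\le s\alpha+o_{\mathbb P}(1)$ for every $s>0$. Hence $\beta\to0$.

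Since $\|\boldsymbol x_*-\bar{\boldsymbol x}\|^2=\ell^2+2\beta+\alpha$, we get $\alpha\to v-D(R)$. Lemma 1(c) transfers this to test data. Finally, (7) with $\mathcal G\equiv\bar{\boldsymbol x}$ shows that $\|\boldsymbol m(\boldsymbol y)-\bar{\boldsymbol x}\|^2\to v-D_*$. The reverse triangle inequality and (7) now give (2). ∎

### A.3 Proof of Theorem 3

The next lemma adapts the truncation argument of soft covering [14] to matchings.

**Lemma 2.** *Let $\gamma$ be a coupling of $\pi_x$ and $\pi_y$ with density $H$ relative to $\pi_x\otimes\pi_y$. For either kind of data, every $\mathcal G$ and every $M>0$,*
$$\mathbb E\hat W(\mathcal G)\le\int\|\mathcal G(\boldsymbol y)-\boldsymbol x\|\,d\gamma+\Big(\frac M{N-1}+\gamma\{H>M\}\Big)^{1/2}\Big(\sqrt{\mathbb E\|\boldsymbol x\|^2}+\sqrt{\mathbb E\|\mathcal G(\boldsymbol y)\|^2}\Big).$$

*Proof.* Let $P_{ij}=(H\mathbf 1_{H\le M})(\boldsymbol x_i,\boldsymbol y_j)/(N-1)$ for $i\ne j$, and $P_{ii}=0$. Denote the row sums by $r_i$ and the column sums by $c_j$. Testing against 1-Lipschitz functions that vanish at $0$ gives
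$$N\hat W(\mathcal G)\le\sum_{i,j}P_{ij}\|\mathcal G(\boldsymbol y_j)-\boldsymbol x_i\|+\sum_i|1-r_i|\,\|\boldsymbol x_i\|+\sum_j|1-c_j|\,\|\mathcal G(\boldsymbol y_j)\|.$$
Given $\boldsymbol x_i$, the sum $r_i$ has variance at most $M/(N-1)$ and a mean $\bar r_i\in[0,1]$, and $\mathbb E(1-\bar r_i)=\gamma\{H>M\}$. Thus $\mathbb E(1-r_i)^2\le M/(N-1)+\gamma\{H>M\}$. The same holds for $c_j$. Take expectations and apply the Cauchy–Schwarz inequality. ∎

Let $L^*$ be the limit claimed in the theorem.

**Upper bound.** By A4′, every patchwise map may serve as a competitor, at a cost of $o(1)$ in $\mathbb E\hat J$. For shared data, $g_\lambda$ and the identity permutation give $\limsup\mathbb E\hat J(\hat{\mathcal G})\le S$.

Now take a minimizer of (4). We modify it in three steps, changing $L$ arbitrarily little.

1. Replace $U$ by a finitely valued function of $U$. This does not increase the information.
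2. If $R>0$, mix the law of $(U,X')$ with a small multiple of the product of its marginals. By convexity, the information $I'$ is now less than $R$.
3. The law of $Y$ has no atoms. By the purification theorem [15], there is a map $g$ with $\mathbb P\{g(Y)=u\}=\mathbb P\{U=u\}$ and $\mathbb E[Y;g(Y)=u]=\mathbb E[Y;U=u]$ for each value $u$. So $g(Y)$ has the same law and the same fidelity as $U$.

Let $f(u,x)$ be the density of $(U,X')$ relative to the product of its marginals, and put $H=\prod_{t\le n}f(g(y_t),x_t)$. Under the corresponding coupling, $n^{-1}\log H\to I'$ by the law of large numbers. Apply Lemma 2 with $M=e^{n(I'+R)/2}$. If $R=0$, then $H=1$ and we take $M=1$. Together with Jensen's inequality, this gives $\limsup\mathbb E\hat J(\hat{\mathcal G})\le Q$.

**Lower bound.** Let $\Theta$ be the empirical law of the $n$ patch triples of $(\boldsymbol x_*,\boldsymbol y_*,\boldsymbol u_*)$. Given the training set, the mean of $L(\Theta)$ is $\hat J(\hat{\mathcal G})$. Hence $\limsup\mathbb EL(\Theta)\le L^*$.

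The first moments of $\Theta$ are therefore bounded in expectation, so these random measures are tight. It suffices to argue along subsequences. By Skorokhod's representation, we may assume that $\Theta\to\theta$ weakly and $\mathbf 1_\Delta\to\iota\in\{0,1\}$ almost surely. By the law of large numbers, the first two marginals of $\theta$ are the laws of $X$ and $Y$.

*If $\iota=1$, then $\theta$ is admissible in (3).* Let $\alpha(x)$ and $\beta(y,u)$ be bounded and continuous. The function $\bar\alpha(y)=\mathbb E[\alpha(X)\mid Y=y]$ is also bounded and continuous. For a true pair and any $\mathcal G$, the average
$$\frac1n\sum_t\big(\alpha(x_t)-\bar\alpha(y_t)\big)\,\beta\big(y_t,\mathcal G(\boldsymbol y)_t\big)$$
has bounded, centered, independent terms given $\boldsymbol y$. It tends to zero uniformly in $\mathcal G$. By Lemma 1(a), $\int(\alpha-\bar\alpha)\beta\,d\theta=0$ almost surely on $\{\iota=1\}$. Taking countable determining families of $\alpha$ and $\beta$ shows that the law of $X'$ given $(Y,U)$ is the posterior.

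*If $\iota=0$, then $\theta$ is admissible in (4).* Let $\phi(u,x)$ be bounded and continuous, with $\int e^{\phi(u,\cdot)}d\mu=1$ for all $u$. For every fixed $\boldsymbol u$ and $\epsilon>0$, Markov's inequality gives
$$\mathbb P\Big\{\frac1n\sum_t\phi(u_t,x_t)>R+\epsilon\Big\}\le e^{-n(R+\epsilon)}=o(1/N).$$
By a union bound and Lemma 1(b), $\int\phi\,d\theta\le R$ almost surely on $\{\iota=0\}$. Countably many of the open sets $\{\theta:\int\phi\,d\theta>R\}$ cover their union, so this holds for all $\phi$ at once. By the Donsker–Varadhan formula, the supremum over $\phi$ is $I(U;X')$. The normalization of $\phi$ loses nothing, by Jensen's inequality.

**Conclusion.** By lower semicontinuity,
$$\liminf L(\Theta)\ge L(\theta)\ge\iota S+(1-\iota)Q\ge L^*.$$
By (6), $L(\Theta)\to L^*$ in $L^1$, and hence $\hat J(\hat{\mathcal G})\to L^*$. All the inequalities in the display are then equalities almost surely. This determines $\iota$ in cases (i) and (ii), and shows that $\theta$ minimizes (3) or (4), respectively.

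Along a further subsequence, $L(\Theta)\to L(\theta)$ almost surely. Both terms of $L$ are lower semicontinuous, so each converges. Thus $|u-x|^2$ is uniformly integrable under $\Theta$. By the law of large numbers we may assume the same of $|x|^2$, $|m(y)|^2$ and $|g_\lambda(y)|^2$. The integrals of $|u-m(y)|^2$ and $|u-g_\lambda(y)|^2$ therefore converge to their values under $\theta$. Lemma 1(c) and (7) complete the proof; A3 is checked for this model in Appendix A.5. ∎

### A.4 Proof of Theorem 4

For $\kappa>0$, let $F_\kappa=\mathbb E|Y-aU|^2+\kappa\,\mathbb E|U-X'|^2$. This is linear in $\theta$, and
$$L=\inf_{\kappa>0}\Big(F_\kappa+\frac{\lambda^2}{4\kappa}\Big).\tag{9}$$

**Existence of the threshold.** By data processing, the minimizer of (3) is admissible in (4) at $R=I_*$. So $Q(\lambda,I_*)\le S$.

At $R=0$, the variables $U$ and $X'$ are independent. The minimizer is then $U=\mathbb EX+(a^\top a+\kappa)^{-1}a^\top(Y-a\mathbb EX)$ for some $\kappa>0$. Since $aX$ is not constant, $\mathbb E[(U-\mathbb EX)\cdot(X-\mathbb EX)]>0$. Replacing $X'$ by the true $X$ thus lowers $L$, and $S<Q(\lambda,0)$. By lower semicontinuity,
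$$R_c:=\min\{R:Q(\lambda,R)\le S\}\in(0,I_*].$$

**Strict inequality above $R_c$.** Fix a minimizer $(X',Y,U)$ of (4) at $R_c$. Problem (4) involves only the laws of $(Y,U)$ and $(U,X')$, so we may assume $X'\perp Y\mid U$.

The variable $X'$ is not a function of $U$. Otherwise $I(U;X')$ would equal $I(X;X)$, which exceeds $I_*$ because $I_*$ is finite and $Y$ does not determine $X$. In particular, $w=(\mathbb E|U-X'|^2)^{1/2}$ is positive, and (9) is attained at $\kappa_1=\lambda/(2w)$.

The pointwise minimizer of $F_{\kappa_1}$ is $U^\circ=(a^\top a+\kappa_1)^{-1}(a^\top Y+\kappa_1X')$. If $U^\circ=U$ almost surely, then $X'$ is a function of $(Y,U)$. By conditional independence it is then a function of $U$, which we have excluded. So $U^\circ$ has strictly smaller $F_{\kappa_1}$, and so does a finitely valued approximation of it.

Mix the law of this new triple into the minimizer with weight $\epsilon$. By convexity, the information is at most $R_c+O(\epsilon)$. By (9), $L$ strictly decreases. Hence $Q(\lambda,R)<S$ for all $R>R_c$.

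**(i)** Using $U=m(Y)$ in (3), and a rate–distortion optimal pair independent of $Y$ in (4), we find
$$S=\lambda\sqrt{D_*}+O(1),\qquad Q=\lambda\sqrt{D(R)}+O(1)\qquad(\lambda\to\infty).$$
The matching lower bounds follow by dropping the fidelity term. Since $D(R)-D_*$ changes sign strictly at $R_*$, the claim follows.

**(ii)** Keep the minimizer at $R_c=R_c(\lambda)$, and put $c=\mathbb E|Y-X'|^2$ and $c_0=d\sigma^2$. Data processing and the Gaussian maximum entropy bound give
$$R_c\ge I(Y;X')\ge h(Y)-h(Y-X')\ge I_*-\tfrac d2\log(c/c_0),\tag{10}$$
where $h$ denotes differential entropy. The inequality $z^2\ge\lambda z-\lambda^2/4$ and Minkowski's inequality give $Q(\lambda,R_c)\ge\lambda\sqrt c-\lambda^2/4$. The choice $U=Y$ gives $S\le\lambda\sqrt{c_0}$. Thus $\sqrt c\le\sqrt{c_0}+\lambda/4$, and (10) yields the stated bound.

For monotonicity, note that (10) and $R_c\le I_*$ imply $c\ge c_0$. Let $m'=\mathbb E[X'\mid Y,U]$ and $b=\mathbb E|X'-m'|^2$. Every function of $(Y,U)$ is an admissible output at rate $R_c$. Among these, $F_\kappa$ is minimized by $(Y+\kappa m')/(1+\kappa)$. The minimum, and its counterpart for (3), are
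$$\Phi(\kappa)=\frac{\kappa(c+\kappa b)}{1+\kappa},\qquad\Phi_0(\kappa)=\frac{\kappa(c_0+\kappa D_*)}{1+\kappa}.$$
Since $Q(\lambda,R_c)\le S(\lambda)$, we obtain from (9) that
$$\Phi(\kappa_1)+\frac{\lambda^2}{4\kappa_1}\le\Phi_0(\kappa)+\frac{\lambda^2}{4\kappa}\qquad\text{for all }\kappa>0.\tag{11}$$
Taking $\kappa=\kappa_1$ and using $c\ge c_0$ shows that $b\le D_*$. Hence $\Phi\le\Phi_0$ on $[\kappa_1,\infty)$. For $\kappa<\kappa_1$, inequality (11) remains true when $\lambda$ is replaced by any $\lambda'>\lambda$. In both ranges, $Q(\lambda',R_c)\le\Phi_0(\kappa)+\lambda'^2/(4\kappa)$. Minimizing over $\kappa$ gives $Q(\lambda',R_c)\le S(\lambda')$, that is, $R_c(\lambda')\le R_c(\lambda)$.

**(iii)** If $\mu$ is Gaussian, then $R_*=\frac12\log(v/D_*)=I_*$. Parts (i) and (ii) give $R_c\equiv I_*$.

Suppose $\mu$ is not Gaussian, and let $p$ be the density of $Y$. Then $m=\mathrm{id}+\sigma^2(\log p)'$ is not affine, since otherwise $Y$, and hence $X$, would be Gaussian. So $1$, $y$ and $g_\lambda(y)$ are linearly independent on some compact interval. Choose bounded, compactly supported functions $\alpha$ and $\beta$ with
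$$\mathbb E\alpha(X)=\mathbb E\beta(Y)=0,\qquad\mathbb E[X\alpha(X)]=\mathbb E[g_\lambda(Y)\beta(Y)]=1,\qquad\mathbb E[Y\beta(Y)]=-1.$$

Let $f$ be the density of $(X,Y)$ relative to the product of its marginals. It is locally bounded below, and $\log f$ equals $xy/\sigma^2$ plus a function of $x$ plus a function of $y$. For small $\epsilon>0$, the density $f+\epsilon\,\alpha\otimes\beta$ therefore defines a coupling $(X',Y)$ with
$$I(X';Y)=I_*-\epsilon/\sigma^2+O(\epsilon^2),\qquad\mathbb E|g_\lambda(Y)-X'|^2=\mathbb E|g_\lambda(Y)-X|^2-2\epsilon.$$
With $U=g_\lambda(Y)$, this shows that $Q(\lambda,R)<S$ for some $R<I_*$. Hence $R_c<I_*$. ∎

### A.5 Verification of Assumption A3

**Product model.** The first condition is the law of large numbers. The posterior covariance is block diagonal, and the maximum of $n$ i.i.d. integrable variables has mean $o(n)$.

**Gaussian priors.** The residual $\boldsymbol x-\boldsymbol m(\boldsymbol y)$ is Gaussian and independent of $\boldsymbol y$. Its covariance is dominated by that of the prior, which has bounded operator norm. Both conditions follow.

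**Denoising a stationary ergodic process.** By martingale convergence, $\boldsymbol m(\boldsymbol y)$ differs by $o(1)$ in mean square from the posterior mean given the whole two-sided sequence of observations. The ergodic theorem then gives the first condition, with a limit $D_*(s)$ that is nonincreasing in $s=\sigma^{-2}$.

The second condition follows from a standard perturbation argument. The posterior covariance $\Sigma_s$ satisfies $\frac{d}{ds}\mathbb E\operatorname{tr}\Sigma_s=-\mathbb E\operatorname{tr}\Sigma_s^2$ [16]. So for each $\epsilon>0$, some $s'\in[s,s+\epsilon]$ has $\mathbb E\operatorname{tr}\Sigma_{s'}^2\le nv/\epsilon$. Realize the observation at $s$ as a noisier version of the one at $s'$. The law of total covariance gives
$$\mathbb E\|\Sigma_s\|_{\rm op}\le\sqrt{nv/\epsilon}+\mathbb E\operatorname{tr}\Sigma_s-\mathbb E\operatorname{tr}\Sigma_{s+\epsilon}.$$
Hence $\limsup\mathbb E\|\Sigma_s\|_{\rm op}/n\le D_*(s)-D_*(s+\epsilon)$. The right side tends to zero with $\epsilon$, except at the countably many jumps of $D_*$. ∎
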